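# Order-Optimal Observers and Performance Funnels under Symmetric Log-Concave Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation and tracking from samples of the output error, corrupted by independent noise with a common symmetric log-concave density. For signals with a bounded $m$th derivative, we determine the narrowest error bound that any estimator can keep with high probability over a finite horizon, up to a factor depending only on $m$. An $m$-state high-gain observer with one static scalar nonlinearity attains this bound after an exponential transient, from any initial error. When the target accuracy is below the noise scale, the nonlinearity can be computed from a noise record without knowing the density. For uniform or truncated Gaussian noise and sampling period $h\to0$, the output-estimation error has order $(h\ln(1/h))^{m/(m+1)}$, while no linear estimator improves on $h^{m/(2m+1)}$. Finally, we consider uncertain minimum-phase plants with Lipschitz disturbances, whose amplitude and rate limits leave a known margin on the initial funnel. For sufficiently fast sampling, the observer yields the narrowest possible tracking funnel, up to a factor depending only on the relative degree, the margin and the input gain ratio.

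**Index Terms:** Prescribed performance control; High-gain observers; Measurement noise; Input constraints; Fundamental limits.

## I. Introduction

The accuracy of an output-feedback controller is limited by how well derivatives can be recovered from a noisy measurement. High-gain observers (HGOs) [2], [3] recover them without a plant model, but the gain that rejects uncertainty also amplifies noise. Switched gains [4], nonlinear gains [5], dead zones [6] and additional states [7] have all been used to ease this conflict.

Trakas and Bechlioulis [1] recently combined a barrier-type prescribed performance observer (PPO) with a controller that respects amplitude and rate limits. They note that the PPO has the same local noise-amplification order as an HGO, and they leave the reduction of its noise sensitivity open. This raises two questions. How much can a nonlinear injection gain without adding states? How narrow can a performance funnel be made with a given sensor?

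For arbitrary bounded noise, a tuned linear HGO already has the optimal order [8], and optimal worst-case differentiators are studied in [9]. For random noise, linear recursive filters attain the rates that are optimal in the Gaussian case [10], [11]. Passing the innovation through the score of the noise density is a classical refinement [12]. Its recent nonasymptotic analysis [13] treats a scalar stochastic signal and smooth positive densities.

Densities with sharp edges behave differently. Batch regression estimators exploit the edges to converge faster [14]–[16], so the improved exponents in Section V are familiar in statistics. The Hellinger modulus [17] is the usual benchmark for such problems. For a constant signal, Compton and Valiant [18] attain it up to logarithms for unknown symmetric log-concave densities. These estimators store the data and optimize or test over it. They do not show that an observer of fixed order can be equally accurate, or that it would be stable inside a feedback loop.

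Output-feedback versions of prescribed performance control [19] are given in [1], [20], [21], and [22] prescribes bounds on the error of a first derivative. Their guarantees concern noise-free measurements.

We answer both questions, up to constants, for every symmetric log-concave noise density. The contributions are the following.

- We construct an HGO with a static injection that no estimator, whatever its memory and even if noncausal, outperforms by more than a factor depending on the order. The factor is independent of the density, the sampling period, the horizon and the confidence level (Theorems 1 and 2).
- For accuracies below the noise scale, we obtain the injection by monotone least squares from a noise record. The record needs to exceed one observer time constant only by a logarithmic factor (Theorem 3).
- Under an actuator margin condition and sufficiently fast sampling, we give matching upper and lower bounds on the tracking funnel under hard amplitude and rate limits (Theorem 4).
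- For densities with a jump at the edge of their support, we show that the observer beats all linear estimators by a power of the sampling period (Section V).

Section II states the problem, and Section III gives the design. Section IV proves the main results. Section V makes the comparison with linear observers, and Section VI concludes.

## II. Problem Statement and Preliminaries

Consider the normal form used in [1],
$$
\dot z=f_0(x,z,d),\qquad y^{(n)}=f(x,z,d)+g(x,z,d)u, \tag{1}
$$
where $x=(y,\dots,y^{(n-1)})$, $d$ is a disturbance, and $f_0,f,g$ are unknown. An input is admissible if it is Lipschitz with $|u|\le\bar u$ and $|\dot u|\le\bar r$. For a reference $y_r$, put $e_1=y-y_r$ and $e_i=e_1^{(i-1)}$. The only measurements are
$$
Y_k=e_1(t_k)+\nu_k,\qquad t_k=kh,\quad k\ge1. \tag{2}
$$

**Assumption 1.** The $\nu_k$ are independent and have a common even, log-concave density $p$.

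For the estimation problem, let $\mathcal S_m(L)$ be the class of possibly random signals $e_1$ with the following properties:

- $e_m$ is $L$-Lipschitz, and $e(0)=(e_1,\dots,e_m)(0)$ is deterministic;
- $\nu_k$ is independent of the $\sigma$-field $\mathcal F_k$ generated by $e_1|_{[0,t_k]}$ and $\nu_1,\dots,\nu_{k-1}$.

Thus the signal may depend on past noise, as it does under feedback. Given a horizon $T$ and a risk $\delta$, we seek the smallest bounds on the estimation and tracking errors that can be kept until time $T$ with probability $1-\delta$.

The next two assumptions are needed only for Theorem 4.

**Assumption 2.** The functions $f_0,f,g$ are locally Lipschitz. The signals $d,y_r,\dots,y_r^{(n)}$ are deterministic, bounded and Lipschitz. The $z$-subsystem is bounded-input-bounded-state stable with respect to $(x,d)$.

**Assumption 3.** There are known constants $\alpha\in(0,1)$ and $0<\underline g\le\bar g$, and a set $\mathcal E\subseteq\mathbb R^n$, with the following property. Along every solution with admissible input, until $(e_1,\dots,e_n)$ first leaves $\mathcal E$, we have almost everywhere
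$$
\underline g\le g\le\bar g,\qquad |f-y_r^{(n)}|\le(1-\alpha)g\bar u,\qquad |\dot f+\dot gu-y_r^{(n+1)}|\le(1-\alpha)g\bar r. \tag{3}
$$

*Remark 1.* Assumption 1 covers centered Gaussian, Laplace, uniform, triangular and symmetrically truncated Gaussian noise, and independent sums of these. Assumption 3 reserves a fraction $\alpha$ of both actuator limits for feedback. The dots in (3) denote derivatives along the solution.

### A. Notations

The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences. We write $\operatorname{sat}(v)=\max\{-1,\min\{1,v\}\}$.

Let $A$ be the $m\times m$ upper shift matrix, and let $H$ and $B$ be the first and last unit vectors. As in [3], let $P\succ0$ solve
$$
P+A^TP+PA=HH^T, \tag{4}
$$
and put $K=P^{-1}H$. Since $P(A-KH^T)=-(I+A^T)P$, all eigenvalues of $A-KH^T$ equal $-1$. Consequently,
$$
K_i=\tbinom mi,\qquad K^TPK=m,\qquad \eta_1^2\le m\,\eta^TP\eta\quad(\eta\in\mathbb R^m). \tag{5}
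$$

### B. Preliminaries on the Noise

Let $\nu$ have density $p$. Define $\bar F(w)=\mathbb P(\nu>w)$ and the noise scale $\sigma=1/(2p(0))$. For uniform noise, $\sigma$ is the amplitude. We use the standard facts that tails and convolutions of log-concave densities are log-concave [23].

The information that one sample carries about an offset $\pm r$ is measured by
$$
\beta(r)=\begin{cases}\displaystyle\frac12\int\frac{(p(v-r)-p(v+r))^2}{p(v-r)+p(v+r)}\,dv,&0\le r\le\sigma/2,\\[2mm]-\ln\mathbb P(|\nu|>r),&r>\sigma/2.\end{cases} \tag{6}
$$
Here $0/0=0$, and the value $+\infty$ is allowed. The first expression is Le Cam's triangular discrimination.

Let $M_*$ be the least positive integer $M$ satisfying
$$
M\,\beta\big(L(Mh)^m\big)\ge\ln\frac{T}{\delta Mh},\qquad\text{and put}\quad\tau_*=M_*h. \tag{7}
$$
This is the time scale that governs all our bounds.

Let $\Psi$ be the set of odd nondecreasing functions from $\mathbb R$ to $[-1,1]$. For $\psi_0\in\Psi$, write
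$$
\mu_0(x)=\mathbb E\,\psi_0(x+\nu),\qquad\omega(x)=\mathbb E\,\psi_0(x+\nu)^2 .
$$
For $0<r\le\sigma/2$, define
$$
q_r(v)=\frac{p(v-r)-p(v+r)}{p(v-r)+p(v+r)},
$$
with $q_r(v)=\operatorname{sign}v$ wherever $p(|v|+r)=0$.

**Lemma 1.** Under Assumption 1, the following hold.

(a) For $w,s\ge0$, we have $\bar F(w)\le\sigma p(w)$ and $\bar F(w+s)\le e^{-s/\sigma}\bar F(w)$. Also, $p(v)\ge p(0)/2$ for $|v|\le\sigma/2$.

(b) If $\phi$ is Lipschitz and $\phi(0)=0$, then $\mathbb E\phi(\nu)^2\le4\sigma^2\,\mathbb E\phi'(\nu)^2$.

(c) For $\psi_0\in\Psi$, the functions $\omega$ and $2\mu_0-\omega$ are nondecreasing on $[0,\infty)$. If $0<r\le\sigma/2$, then $\mu_0(r)^2\le\beta(r)\omega(r)$. Moreover, $q_r\in\Psi$, and $\psi_0=q_r$ gives $\mu_0(r)=\omega(r)=\beta(r)$.

(d) The function $\beta$ is nondecreasing. It satisfies $(r/2\sigma)^2\le\beta(r)\le r/\sigma$ for $r\le\sigma/2$, and $\beta(r)>1/2$ otherwise. For all $r\ge0$,
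$$
\int\sqrt{p(v-r)p(v+r)}\,dv\ge e^{-2\beta(r)}. \tag{8}
$$

*Proof.* (a) Log-concavity gives $p(w+s)p(0)\le p(w)p(s)$. Integration over $s\ge0$ gives $\bar F\le\sigma p=-\sigma\bar F'$, and the exponential bound follows. For $0\le v\le\sigma/2$, we have $\sigma p(v)\ge\bar F(v)\ge\frac12-vp(0)\ge\frac14$.

(b) This is Hardy's inequality. By (a),
$$
\int_0^\infty\phi^2p=2\int_0^\infty\phi\phi'\bar F\le2\sigma\int_0^\infty|\phi\phi'|p .
$$
Add the same bound on the negative half-line and apply the Cauchy–Schwarz inequality.

(c) Since $p$ is even and unimodal, $|x+\nu|$ is stochastically nondecreasing in $x\ge0$, so $\omega$ is nondecreasing. The function $2\psi_0-\psi_0^2$ is nondecreasing, and hence so is $2\mu_0-\omega$. Symmetry gives
$$
\mu_0(r)=\mathbb E(\psi_0q_r)(r+\nu),\qquad\beta(r)=\mathbb E\,q_r(r+\nu)^2 .
$$
These identities yield the inequality and the stated equalities. Finally, $p(v-r)/p(v+r)$ is nondecreasing in $v$ by log-concavity, so $q_r\in\Psi$.

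(d) For $r\le r'\le\sigma/2$, part (c) with $\psi_0=q_r$ gives
$$
\beta(r')\ge2\mu_0(r')-\omega(r')\ge2\mu_0(r)-\omega(r)=\beta(r).
$$
For $r\le\sigma/2$, we have $\mathbb E|q_r(r+\nu)|=\mathbb P(|\nu|\le r)\in[r/2\sigma,\,r/\sigma]$, which gives both bounds on $\beta$. The integral in (8) then equals $\mathbb E\sqrt{1-q_r(r+\nu)^2}\ge1-\beta\ge e^{-2\beta}$.

For $r>\sigma/2$, the function $\beta$ is nondecreasing, and $\beta(r)\ge r/\sigma>1/2$ by (a). The integral in (8) is at least $\int\min\{p(v-r),p(v+r)\}\,dv=e^{-\beta(r)}$. ∎

## III. Observer and Controller Design

### A. Observer

*Step 1.* Select an integer $M\ge1$. The time constant is $\tau=Mh$, and the target accuracy is $r=L\tau^m$.

*Step 2.* If $r>\sigma/2$, take the linear injection $\varphi(v)=v$. Otherwise, select $\psi_0\in\Psi$ and numbers $b,\ell$ such that
$$
\beta(r)/5\le b\le\mu_0(r),\qquad\omega(r)\le2\mu_0(r),\qquad\sigma/4\le\ell\le\sigma. \tag{9}
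$$
By Lemma 1, the choice $(\psi_0,b,\ell)=(q_r,\beta(r),\sigma)$ always qualifies. Set
$$
\varphi(v)=\frac{8r}{b}\,\psi(v),\qquad\psi(v)=\psi_0(v)+\frac1\ell\int_0^v|\psi_0(s)|\,ds. \tag{10}
$$

*Step 3.* Integrate $\dot{\hat e}=A\hat e$ between samples. At each sample, update
$$
\hat e_i(t_k)=\hat e_i(t_k^-)+\binom mi\frac h{\tau^i}\,\varphi\big(Y_k-\hat e_1(t_k^-)\big),\qquad i=1,\dots,m. \tag{11}
$$

*Remark 2.* For noise uniform on $[-N,N]$ and $r\le N/2$, we have $\beta(r)=r/N$, and the choice above gives
$$
\varphi(v)=8\,(v+r\operatorname{sign}v)\,\mathbf 1\{|v|\ge N-r\}.
$$
As in the PPO, the gain is large near the boundary of a band. Here the sensor determines the band, and innovations in its interior are discarded.

The term $\psi_0$ in (10) extracts information at the scale $r$. The integral keeps the mean gain from vanishing at large errors, which could destabilize an observer of order three or more. The next lemma shows that this costs only a constant factor in the fluctuations.

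**Lemma 2.** Let $r\le\sigma/2$, and suppose that (9) holds. For $x\in\mathbb R$, put
$$
\xi=x/r,\qquad\mu=\mathbb E\psi(x+\nu),\qquad G=\psi(x+\nu)-\psi(x).
$$
Then $|\psi(x)|\le1+2|\xi|$ and, with an absolute constant $C$,
$$
\xi\mu\ge\max\{0,\ b(\xi^2-1)/8\}, \tag{12}
$$
$$
\mu^2+(1+|\xi|)\,\mathbb E\big[G^2e^{|G|/8}\big]\le C(b+\xi\mu). \tag{13}
$$

*Proof.* By symmetry, assume $x\ge0$. Since $1/\ell\le2/r$, we have $0\le\psi(x)\le(1+2\xi)\psi_0(x)$. Write $\mu=\mu_0(x)+\mu_1(x)$, where $\mu_1(0)=0$ and $\mu_1'(x)=\mathbb E|\psi_0(x+\nu)|/\ell$. Both terms are nonnegative and nondecreasing, and $\mu\le1+2\xi$.

*Phase A (mean).* Almost everywhere, $\psi_0$ is a mixture of the functions $\operatorname{sign}(v)\mathbf 1\{|v|>w\}$ with $w\in[0,\infty]$. The mean of such a function at $x+\nu$ is
$$
\Pi_w(x)=\int_0^x[p(w-s)+p(w+s)]\,ds.
$$
If $0\le s\le s'\le\sigma/2$, then $p(w-s')\ge p(w-s)/2$. This follows from unimodality when $w\ge s'$, and from Lemma 1(a) otherwise. Hence, for $r\le x\le\sigma/2$,
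$$
\Pi_w(x)\ge\xi\int_0^rp(w-\xi s)\,ds\ge\frac\xi2\int_0^rp(w-s)\,ds\ge\frac\xi4\,\Pi_w(r).
$$
Thus $\mu_0(x)\ge b\xi/4$ on this interval.

For $x\ge\sigma/2$, it follows that $\mu_0(x)\ge b\sigma/(8r)$ and $\mu_1'(x)\ge\mu_0(x)/\sigma\ge b/(8r)$. Therefore $\mu\ge b\xi/8$ for all $x\ge r$, which proves (12).

*Phase B (second moment).* Lemma 1(c) and (9) give $\omega(r)\le4\beta(r)\le20b$. They also give $\omega(x)\le\omega(r)$ for $x\le r$, and $\omega(x)\le2\mu_0(x)$ for $x\ge r$. Consequently,
$$
(1+\xi)\,\omega(x)\le40b+4\xi\mu. \tag{14}
$$
Since $\mathbb P(\nu\ge0)=1/2$, we have $\psi_0(x)^2\le2\omega(x)$. By Lemma 1(b), the contribution of the integral in (10) to $G$ has second moment at most $64\,\omega(x)$. Hence $\mathbb EG^2\le C\omega(x)$.

If $\xi\le1$, then $\mu^2\le2\psi(x)^2+2\mathbb EG^2\le C\omega(x)\le Cb$. If $\xi\ge1$, then $\mu^2\le3\xi\mu$.

*Phase C (tails).* For all $v$ and all $s\ge0$, we have $\psi(v+s)-\psi(v)\le2+4s/\sigma$. Let
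$$
w=\inf\{s\ge0:\psi(x+s)-\psi(x)>1\}.
$$
If $w=\infty$, then $G\le1$. Otherwise, $\nu>w$ implies $G>1$, while $\nu\le w+\sigma j$ implies $G\le3+4j$ for $j\ge0$. Apply Lemma 1(a), and repeat the argument for $-G$, to obtain
$$
\mathbb P(|G|>3+4j)\le e^{-j}\,\mathbb P(|G|>1)\le e^{-j}\,\mathbb EG^2 .
$$
Summation over integers $j\ge0$ yields $\mathbb E[G^2e^{|G|/8}]\le C\,\mathbb EG^2$. Together with Phase B and (14), this proves (13). ∎

### B. Controller

The rate limit adds one integrator, so for (1) we take $m=n+1$. Define
$$
L=2\bar g\bar r,\qquad\Gamma=\frac{\bar g}{\alpha\underline g},\qquad\kappa=c_0\alpha\underline g\bar r,\qquad\theta_1=\frac{\bar u}{\bar r},\qquad\theta_\infty=C_0\Gamma\tau,
$$
where $c_0$ and $C_0$ will depend only on $n$.

Select a nonincreasing Lipschitz function $\theta(t)$ from $\theta(0)=\theta_0$ to $\theta_\infty$, with $|\dot\theta|\le c_0$. Both an exponential profile and $\theta(t)=\max\{\theta_0-c_0t,\theta_\infty\}$ are possible. Put $\rho(t)=\kappa\min\{\theta(t),\theta_1\}$. The control law is
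$$
\dot u=-\bar r\operatorname{sat}\!\Big(\frac{8\hat s}{\rho}\Big),\qquad\hat s=\sum_{i=1}^m\binom n{i-1}\theta^{\,i-m}\hat e_i , \tag{15}
$$
except that $\dot u=0$ when $|u|=\bar u$ and the command points outward.

Between samples, the command is a known continuous function of time. Hence (15) defines a unique input, which is admissible for every noise realization.

## IV. Main Results

### A. Observer Performance

**Theorem 1.** There is an integer $\Lambda_0\ge2$, depending only on $m$, with the following property. Let Assumption 1 hold and let $e_1\in\mathcal S_m(L)$. Suppose that $M\ge\Lambda_0$, and let $\Lambda$ be a real number with $\Lambda_0\le\Lambda\le M\beta(r)$. For the observer (11) with any deterministic $\hat e(0)$, put
$$
D(t)=\max_i\tau^{i-1}|e_i(t)-\hat e_i(t)|.
$$
Then, for every $T>0$, with probability at least $1-(1+\frac T{4\tau})e^{-\Lambda}$,
$$
D(t)\le C\big(D(0)e^{-t/(4\tau)}+r\big)\qquad\text{for all }t\in[0,T]. \tag{16}
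$$
The right-hand side of (16) also bounds $(\mathbb ED(t)^2)^{1/2}$ for every $t\ge0$.

*Proof.* Define
$$
\eta_i=\frac{\tau^{i-1}(e_i-\hat e_i)}r,\qquad W(\eta)=\sqrt{1+\eta^TP\eta},\qquad\Phi(\eta)=\frac{\eta_1^2}{2W(\eta)}.
$$
Let $W_k$ be the value of $W$ after the $k$th update, with $W_0$ its initial value. Let $W_k^-$ and $\Phi_k^-$ be the values just before that update. Put $\lambda=\gamma\Lambda$, where $\gamma=\gamma(m)>0$ will be chosen small.

*Phase A (between samples).* We have $\tau\dot\eta=A\eta+B\dot e_m/L$. By (4),
$$
\tau\dot W\le-W/2+\Phi+C.
$$
The functions $W$ and $\Phi$ have bounded gradients, and $\|\eta(t)-\eta(t_{k-1})\|\le CW_{k-1}/M$ on $[t_{k-1},t_k)$. For large $\Lambda_0$, it follows that $W\le2W_{k-1}$ on this interval. Integrating the differential inequality gives
$$
W_k^--\frac{\Phi_k^-}M\le\Big(1-\frac1{4M}\Big)W_{k-1}+\frac CM. \tag{17}
$$

*Phase B (at a sample).* We claim that
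$$
\frac1\lambda\ln\mathbb E\big[e^{\lambda W_k}\mid\mathcal F_k\big]\le W_k^--\frac{\Phi_k^-}M+\frac CM. \tag{18}
$$
Condition on $\mathcal F_k$, and write $W=W_k^-$ and $\xi=\eta_1(t_k^-)$. By (5), an update $\eta\mapsto\eta-\varepsilon Kv$ changes $W$ to
$$
F(v)=\sqrt{W^2-2\varepsilon\xi v+m\varepsilon^2v^2}.
$$
The function $F$ is $\sqrt m\,\varepsilon$-Lipschitz. Also, $1+|\xi|\le2\sqrt m\,W$.

Suppose first that $r\le\sigma/2$. Then $W_k=F(v_0+G)$, where $v_0=\psi(r\xi)$, the variable $G$ is as in Lemma 2, and
$$
\varepsilon=\frac8{Mb}\le\frac{40}{\Lambda_0},\qquad\lambda\varepsilon\le40\gamma.
$$
Choose the constants so that $\varepsilon\le1/(8m)$ and $\sqrt m\,\lambda\varepsilon\le1/16$. Since $|v_0|\le1+2|\xi|$, we get $F(v_0)\ge W/2$.

Let $X=F(v_0+G)-F(v_0)$. The Lipschitz bound and the difference of squares give, respectively,
$$
\lambda|X|\le\frac{|G|}{16},\qquad|X|\le5\varepsilon\,\frac{1+|\xi|}W\,|G|(1+|G|).
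$$
Hence (13) implies
$$
\mathbb E\big[X^2e^{\lambda|X|}\big]\le\frac{C\varepsilon^2(b+\xi\mu)}W .
$$
Moreover, $\mathbb E(v_0+G)^2\le\mu^2+\mathbb EG^2$. Concavity of the square root and (13) therefore give
$$
\mathbb EW_k\le W-\frac{\varepsilon\xi\mu}W+\frac{C\varepsilon^2(b+\xi\mu)}W .
$$
Using $\ln\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\frac{\lambda^2}2\mathbb E[X^2e^{\lambda|X|}]$, we obtain
$$
\frac1\lambda\ln\mathbb Ee^{\lambda W_k}\le W-\frac\varepsilon W\Big[\xi\mu-C(\varepsilon+\lambda\varepsilon)(b+\xi\mu)\Big].
$$
Take $\Lambda_0$ large and $\gamma$ small, so that $C(\varepsilon+\lambda\varepsilon)\le1/2$. By (12), the right-hand side is then at most
$$
W-\frac{\varepsilon(\xi\mu-b)}{2W}\le W-\frac{\xi^2-9}{2MW}.
$$
Since $W\ge1$, this proves (18) in the first case.

Suppose next that $r>\sigma/2$. Then $\varepsilon=1/M$ and $W_k=F(\xi+\nu_k/r)$. For $M\ge m$,
$$
W_k\le W-\frac{\xi^2}{2MW}+\frac{\sqrt m\,|\nu_k|}{Mr}.
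$$
If $\beta(r)=\infty$, then $|\nu_k|\le r$ almost surely, and (18) follows. Otherwise, log-concavity of the tail gives $\mathbb P(|\nu|>sr)\le e^{-s\beta(r)}$ for $s\ge1$. Put $a=\lambda\sqrt m/M$, which is at most $\beta(r)/2$ for small $\gamma$. Since $\beta(r)>1/2$,
$$
\mathbb Ee^{a|\nu|/r}\le\frac{e^a}{1-a/\beta(r)}\le e^{5a}.
$$
This proves (18) in the second case.

*Phase C (the whole horizon).* Put $\vartheta=1-1/(4M)$. By (17) and (18), there is $C_1=C_1(m)>0$ such that
$$
Z_k=\exp\big(\lambda(W_k-\vartheta^kW_0-C_1)\big)
$$
satisfies
$$
\mathbb E[Z_k\mid\mathcal F_k]\le Z_{k-1}^{\vartheta}\le\vartheta Z_{k-1}+1-\vartheta,\qquad Z_0\le1. \tag{19}
$$
Let $k_T=\lfloor T/h\rfloor$. Then $Z_k+(k_T-k)/(4M)$ is a nonnegative supermartingale for $k\le k_T$. Its maximal inequality gives
$$
\mathbb P\Big(\max_{k\le k_T}Z_k\ge e^\Lambda\Big)\le\Big(1+\frac T{4\tau}\Big)e^{-\Lambda}.
$$
Outside this event, $W_k\le W_0e^{-t_k/(4\tau)}+C_1+1/\gamma$ for all $k\le k_T$. We also have $W_0\le1+CD(0)/r$ and $D\le CrW$. The intersample bound of Phase A now gives (16).

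Finally, (19) gives $\mathbb EZ_k\le1$ for every $k$. Thus $\mathbb P(W_k>\vartheta^kW_0+C_1+s)\le e^{-\lambda s}$ for $s\ge0$. Since $\lambda\ge\gamma$, the mean-square bound follows. ∎

### B. Optimality among All Estimators

**Theorem 2.** Let Assumption 1 hold, let $0<\delta\le1/4$, and suppose that $\tau_*\le T$.

1. Take $M=\Lambda_0M_*$. For every $e_1\in\mathcal S_m(L)$, with probability at least $1-\delta$, the observer (11) satisfies
$$
|e_i(t)-\hat e_i(t)|\le CL\tau_*^{m+1-i}+C\tau^{1-i}D(0)e^{-t/(4\tau)}
$$
for all $i\le m$ and all $t\in[0,T]$.

2. Fix $i\le m$ and any estimator $\tilde e_i$ based on (2), possibly randomized and noncausal. There is a deterministic $e_1\in\mathcal S_m(L)$ with $e(0)=0$ such that
$$
\mathbb P\Big(\sup_{T/2\le t\le T}|e_i(t)-\tilde e_i(t)|\ge cL\tau_*^{m+1-i}\Big)>\delta .
$$

*Proof.* For claim 1, take $\Lambda=\Lambda_0\ln(T/(\delta\tau_*))$. Then $\Lambda\ge\Lambda_0$, and $\Lambda\le M\beta(r)$ by (7) and the monotonicity of $\beta$. The failure probability in Theorem 1 is at most $(2T/\tau_*)(\delta\tau_*/T)^2\le\delta$.

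For claim 2, we use the standard reduction to testing [24]. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi^{(j)}|\le1$ for $0\le j\le m$, and put $\chi_i=\max|\chi^{(i-1)}|>0$.

Suppose first that $M_*\ge64$. Set $M'=\lfloor M_*/64\rfloor$, $\tau'=M'h$ and $J=\lfloor T/(2\tau')\rfloor$. Then $\tau'\ge\tau_*/128$, $T/\tau'\ge64$ and $J\ge0.4\,T/\tau'$. For independent uniform signs $\varsigma_j$, consider
$$
e_1(t)=L\tau'^m\sum_{j=0}^{J-1}\varsigma_j\,\chi\Big(\frac{t-T/2}{\tau'}-j\Big). \tag{20}
$$
Each realization lies in $\mathcal S_m(L)$. An estimate whose error stays below $\chi_iL\tau'^{m+1-i}$ on $[T/2,T]$ determines all the signs.

The inequality in (7) fails at $M_*-1$, and $M_*-1\ge32M'$. By monotonicity of $\beta$,
$$
M'\beta(L\tau'^m)\le\frac1{32}\ln\frac T{\delta\tau'}.
$$
Each bump affects at most $M'$ samples, each by at most $L\tau'^m$. By (8), the two laws of these samples have Hellinger affinity at least $e^{-2M'\beta(L\tau'^m)}$.

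Le Cam's inequality states that $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$ for probability densities $p_0,p_1$. Hence the Bayes error for each sign is at least
$$
\tfrac14e^{-4M'\beta(L\tau'^m)}\ge\tfrac14\sqrt{\delta\tau'/T}.
$$
The pairs formed by a sign and its samples are independent, so the best probability of recovering all signs is the product of the individual ones. The probability of failure is therefore at least
$$
1-\exp\Big(-\tfrac J4\sqrt{\delta\tau'/T}\Big)\ge1-e^{-0.8\sqrt\delta}\ge\frac{0.8\sqrt\delta}{1.4}>\delta .
$$
Some deterministic choice of signs has at least this failure probability.

If $M_*<64$, put $\tau'=h/4\ge\tau_*/256$. Since $T\ge h$, the interval $[T/2,T]$ contains an open interval of length $\tau'$ with no sample. Place one bump there. Its sign does not affect the data, so one of the two signs causes failure with probability at least $1/2$. ∎

*Remark 3.* A finite horizon is unavoidable for bounds well below the noise amplitude. As $T$ grows, (7) forces $L\tau_*^m$ to increase until $\beta$ becomes infinite, if it ever does. The mean-square bound in Theorem 1 needs no horizon.

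### C. Unknown Noise Density

Suppose that an independent noise record $\nu_1',\dots,\nu'_{N_c}$ is available. Let $\widehat{\mathbb P}$ and $\widehat{\mathbb E}$ refer to the uniform law on the $2N_c$ points $\pm\nu_j'$. Choose
$$
\psi_0\in\arg\min_{\phi\in\Psi}\widehat{\mathbb E}\,\big(1-\phi(r+\nu)\big)^2,\qquad b=\tfrac12\widehat{\mathbb E}\,\psi_0(r+\nu),\qquad\ell=\operatorname{median}_j|\nu_j'|. \tag{21}
$$
The minimization is a convex quadratic program in the values at the points $|r\pm\nu_j'|$, between which we interpolate linearly. Let $\hat\beta(r)$ be one minus its minimum. A related monotone fit of a score function is used for regression in [25].

**Theorem 3.** Let Assumption 1 hold and let $0<\delta<1$. Put $\epsilon=C_2\ln(2N_c/\delta)/N_c$, where $C_2$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the following hold simultaneously for all $0<r\le\sigma/2$:

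1. $|\hat\beta(r)-\beta(r)|\le\beta(r)/20+4\epsilon$;
2. if $\beta(r)\ge100\,\epsilon$, then the choice (21) satisfies (9).

*Proof.* Divide the line into $N_c$ intervals of equal probability. Apply Bernstein's inequality to every union of consecutive cells, and enclose an arbitrary interval between two such unions. With probability at least $1-\delta$, this gives
$$
|\widehat{\mathbb P}(I)-\mathbb P(I)|\le0.01\,\mathbb P(I)+\epsilon\qquad\text{for every interval }I. \tag{22}
$$
Symmetrizing the sample preserves this inequality because $p$ is even.

For any symmetric law and any $\psi_0\in\Psi$,
$$
\mathbb E\psi_0(r+\nu)=\frac12\int_{-1}^1\mathbb P\big(\psi_0(\nu-r)\le s<\psi_0(\nu+r)\big)\,ds,
$$
$$
\mathbb E\psi_0(r+\nu)^2=\int_0^1\mathbb P\big(\psi_0(r+\nu)^2>s\big)\,ds.
$$
The first event is an interval, and the second is a union of at most two disjoint half-lines. Omit the argument $r$, and mark empirical quantities by hats. Then (22) gives
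$$
|\hat\mu_0-\mu_0|\le0.01\mu_0+\epsilon,\qquad|\hat\omega-\omega|\le0.01\omega+2\epsilon. \tag{23}
$$

We have $\hat\beta=\max_\Psi(2\hat\mu_0-\hat\omega)$. Testing with $q_r$ gives $\hat\beta\ge0.97\beta-4\epsilon$. Conversely, Lemma 1(c) gives
$$
\hat\beta\le\sup_{\omega\ge0}\big(2.02\sqrt{\beta\omega}-0.99\,\omega\big)+4\epsilon\le1.04\beta+4\epsilon .
$$
This proves claim 1.

Now let $\epsilon\le\beta/100$, and consider the minimizer. It satisfies $2\hat\mu_0\ge\hat\beta\ge0.93\beta$, so $b\ge\beta/5$ and $\epsilon\le0.022\hat\mu_0$. Comparison with $s\psi_0$ as $s\uparrow1$ gives $\hat\omega\le\hat\mu_0$. Hence (23) yields
$$
\mu_0\ge0.96\hat\mu_0\ge b,\qquad\omega\le1.06\hat\mu_0\le2\mu_0 .
$$
Finally, $\mathbb P(|\nu|\le\sigma/4)\le1/4$ and $\mathbb P(|\nu|\le\sigma)\ge1-e^{-1}$. Since $\epsilon\le0.005$, (22) places $\ell$ in $[\sigma/4,\sigma]$. ∎

*Remark 4.* Theorem 1 requires $M\beta(r)\ge\Lambda_0$. Under that condition, a record of length $CM\ln(2M/\delta)$ suffices for claim 2. Claim 1 allows the condition itself to be checked from the record.

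### D. Closed-Loop Performance

**Theorem 4.** There are constants $c_0,C_0>0$, depending only on $n$, for which the following holds. Let Assumption 1 hold, and take $m=n+1$, $L=2\bar g\bar r$ and $\tau=\Lambda_0\tau_*$. Suppose that $0<\delta\le1/4$, $\tau_*\le T$ and $\theta_\infty\le\theta_1$.

1. Let $\theta_0\ge C_0\Gamma^3\theta_1$. Suppose that Assumptions 2 and 3 hold with
$$
\mathcal E\supseteq\{|e_i|\le C_0\rho(0)\theta_0^{m-i},\ i\le n\},
$$
and that $|e_i(0)|\le c_0\rho(0)\theta_0^{m-i}$ for $i\le n$. Take $\hat e(0)=0$ and any $u(0)\in[-\bar u,\bar u]$. Then, with probability at least $1-\delta$, the solution of (1), (11), (15) exists on $[0,T]$ and satisfies
$$
|e_i(t)|\le C_0\,\rho(t)\,\theta(t)^{m-i},\qquad i\le n,\quad t\in[0,T]. \tag{24}
$$
The final radius of this funnel for $e_1$ is at most $C\,\Gamma^nL\tau_*^{n+1}$.

2. For every causal controller based on (2), there are a plant and a reference satisfying Assumptions 2 and 3 with $\mathcal E=\mathbb R^n$ and $e_1(0)=\dots=e_n(0)=0$, such that
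$$
\mathbb P\Big(\sup_{T/2\le t\le T}|e_1(t)|\ge c(1-\alpha)L\tau_*^{n+1}\Big)>\delta .
$$

*Proof.* We first fix $c_0$ small and then $C_0$ large. Phases A–C prove claim 1.

*Phase A (deterministic estimates).* We use a scaled quadratic function of the kind familiar from low-gain design [26]. In this phase, $A,B,P$ have order $n$. Let $Q$ be $P^{-1}$ with its rows and columns in reverse order, and put $w=QB$. Then (4) and (5) give
$$
Q+A^TQ+QA=ww^T,\qquad w_i=\tbinom n{i-1},\qquad w^TQ^{-1}w=n.
$$
Define $\zeta_i=e_i/(\rho\theta^{m-i})$ for $i\le n$, and put
$$
U=\zeta^TQ\zeta,\qquad s=e_m+\rho\,w^T\zeta .
$$
Thus $s$ is the sum in (15) with $e$ in place of $\hat e$.

Since $|\theta\dot\rho/\rho|\le|\dot\theta|\le c_0$, the vector $\theta\dot\zeta$ differs from $A\zeta+Be_m/\rho$ by at most $Cc_0\|\zeta\|$. For small $c_0$, we obtain $U(0)\le1/4$ and
$$
\theta\dot U\le-\frac U2-(w^T\zeta)^2+\frac{2s\,w^T\zeta}\rho\le-\frac U2+\frac{s^2}{\rho^2}. \tag{25}
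$$

Let $T_e$ be the first time at which $U=1$. Until then, (24) and (3) hold, and Assumption 2 rules out finite escape. Since $e_m=f+gu-y_r^{(n)}$, we have on $[0,T_e)$
$$
|\dot e_m|\le L,\qquad|e_m|\le2\bar g\bar u,\qquad|s-e_m|\le\sqrt n\,\rho\le\alpha\underline g\bar u. \tag{26}
$$
In particular, $|s|\le3\bar g\bar u$. Differentiation of $s$ gives
$$
|\dot s-\dot e_m|\le C(|s|+\rho)/\theta. \tag{27}
$$

*Phase B (observer transient).* Continue $e_1$ after $T_e$ by its Taylor polynomial of degree $n$. The resulting signal lies in $\mathcal S_m(L)$, because its restriction to $[0,t_k]$ depends only on $\nu_1,\dots,\nu_{k-1}$. Its observer agrees with the actual one before $T_e$. We work on the event of Theorem 2(1) for this signal, at times $t\le T$ with $t<T_e$.

The initial conditions and (26) give $D(0)\le L\theta_0^m$. Put $T_1=4m\tau\ln(\theta_0/\tau)$. For $t\ge T_1$, we then have $|e_i-\hat e_i|\le CL\tau^{m+1-i}$. Since $\theta\ge\tau$ and $\rho\ge\kappa\theta_\infty=c_0C_0L\tau/2$, a large $C_0$ gives
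$$
|\hat s-s|\le CL\tau\le\rho/8. \tag{28}
$$

Put $T_2=T_1+6\Gamma\theta_1$. The hypotheses imply $\tau/\theta_0\le C_0^{-2}\Gamma^{-4}$. Using $v\ln(1/v)\le\sqrt v$, we get
$$
T_2\le\frac{(4m+6)\,\theta_0}{C_0\Gamma^2}.
$$
For large $C_0$, the following therefore hold on $[0,T_2]$:
$$
\theta\ge\theta_0/2,\qquad\rho=\rho(0),\qquad|s|/\rho\le3\Gamma/c_0,\qquad(|s|+\rho)/\theta\le2\kappa .
$$
By (25), $U\le\frac14+18\Gamma^2T_2/(c_0^2\theta_0)\le\frac12$ on this interval.

*Phase C (invariance).* Suppose that $t\ge T_1$ and $s\ge\rho/4$. By (28), the commanded rate is $-\bar r$. The amplitude limit cannot block it, because $u=-\bar u$ would give $e_m\le-\alpha\underline g\bar u$ and hence $s\le0$ by (26). Thus (3) gives $\dot e_m\le-\alpha\underline g\bar r$. The case $s\le-\rho/4$ is symmetric. For small $c_0$, (27) now shows that
$$
\frac d{dt}|s|\le-\frac{\alpha\underline g\bar r}2\qquad\text{whenever}\quad t\ge T_1,\quad|s|\ge\frac\rho4,\quad\frac{|s|+\rho}\theta\le2\kappa. \tag{29}
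$$

The last condition holds throughout $[T_1,T_2]$. Since $|s(T_1)|\le3\bar g\bar u$, we obtain $|s(T_2)|\le\rho(T_2)/4$. That condition also holds whenever $|s|\le\rho$, and $|\dot\rho|\le c_0\kappa\le\alpha\underline g\bar r/2$. Hence (29) keeps $|s|\le\rho/4$ after $T_2$.

Inequality (25) then keeps $U\le1/2$. By continuity, $T_e>T$, which proves (24). The final radius is $C_0\kappa\theta_\infty^m\le C\Gamma^nL\tau_*^m$.

*Phase D (converse).* Take the plant $y^{(n)}=\bar gu$ with zero initial state. Let $-y_r$ be one of the signals in the proof of Theorem 2(2), with $\chi$ replaced by $(1-\alpha)\chi/2$. Since $\tau'\le\tau_*\le\theta_1$, condition (3) holds everywhere.

The value $y(t_k)$ is determined by $Y_1,\dots,Y_{k-1}$ and any randomness used by the controller. By induction, the data $Y_k-y(t_k)=-y_r(t_k)+\nu_k$, together with that randomness, determine the whole function $y$. Thus $-y$ is an estimator of $-y_r$, with absolute error $|e_1|$. The proof of Theorem 2(2), with $i=1$, gives claim 2. ∎

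*Remark 5.* By Lemma 1(d), $\tau_*\to0$ as $h\to0$, so the conditions on $\tau_*$ and $\theta_\infty$ hold for sufficiently fast sampling. If $\mathcal E=\mathbb R^n$, increasing $\theta_0$ covers any bounded set of initial errors without changing the final radius. With the linear profile for $\theta$ and $T\ge2\theta_0/c_0$, the final radius applies on all of $[T/2,T]$, which is the interval used in the converse.

## V. Comparison with Linear Observers

The comparison is analytical. A linear observer of any dimension, with any deterministic gain schedule, produces an estimate
$$
\tilde e_i(T)=a_0+\sum_{t_k\le T}a_kY_k \tag{30}
$$
with deterministic coefficients. The following version of the classical bias–variance bound applies to all of them.

**Lemma 3.** Let Assumption 1 hold. Put $\tau_l=(\sigma^2h/L^2)^{1/(2m+1)}$, and suppose that $h\le\tau_l\le T$. For every estimator (30), some deterministic signal in $\mathcal S_m(L)$ with $e(0)=0$ satisfies
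$$
\mathbb P\big(|e_i(T)-\tilde e_i(T)|\ge cL\tau_l^{m+1-i}\big)\ge1/2 .
$$

*Proof.* Let $\phi(t)=\frac14L\tau_l^m\chi((t-t')/\tau_l)$, with $t'\ge0$ chosen so that $|\phi^{(i-1)}(T)|$ equals $\Delta=\frac14\chi_iL\tau_l^{m+1-i}$. At most $2\tau_l/h$ samples meet this bump, so $\sum_k\phi(t_k)^2\le\sigma^2/8$.

Suppose that the error is below $\Delta/4$ with probability greater than $1/2$ for both signals $\pm\phi$. The variable $Z=\sum_ka_k\nu_k$ is symmetric, so both biases are below $\Delta/4$ in absolute value. Therefore $|\sum_ka_k\phi(t_k)|\ge3\Delta/4$, and $\sum_{k\ge1}a_k^2\ge9\Delta^2/(2\sigma^2)$.

Since $p\le1/(2\sigma)$, we have $\mathbb E\nu^2\ge\sigma^2/3$, and so $\mathbb EZ^2\ge3\Delta^2/2$. The density of $Z$ is even and log-concave. By Lemma 1(a), its scale satisfies $2\sigma_Z^2\ge\mathbb EZ^2$, whence $\sigma_Z>\Delta/2$. An interval of length $\Delta/2$ then contains $Z$ with probability at most $\Delta/(4\sigma_Z)<1/2$, a contradiction. ∎

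Now fix $p,L,T,\delta$ and let $h\to0$. In the rest of this section, implied constants may depend on these data. If $\beta(r)\asymp r^a$ near zero, then (7) gives $\tau_*\asymp(h\ln\frac1h)^{1/(am+1)}$. Two cases are of particular interest.

*Finite Fisher information $I$.* Here
$$
\beta(r)\le\int\big(\sqrt{p(v-r)}-\sqrt{p(v+r)}\big)^2dv\le Ir^2 .
$$
Together with Lemma 1(d), this gives $a=2$.

*A jump at the edge.* Suppose that $p$ is supported on $[-N,N]$ and is at least $p_{\min}>0$ inside. Then $\beta(r)\ge\mathbb P(\nu>N-2r)\ge2p_{\min}r$ for $r\le\sigma/2$. Together with Lemma 1(d), this gives $a=1$.

**Table I.** Estimation error in $e_i$ as $h\to0$, with $j=m+1-i$.

| Noise | Lower bound for linear estimators | Observer (11) and the optimum |
|---|---|---|
| Gaussian, Laplace | $h^{j/(2m+1)}$ | $(h\ln\frac1h)^{j/(2m+1)}$ |
| Uniform, truncated Gaussian | $h^{j/(2m+1)}$ | $(h\ln\frac1h)^{j/(m+1)}$ |

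The linear bound holds already at a single instant, while the last column is uniform over the horizon after the transient. In the first row, no nonlinearity improves the exponent. In the second, one static nonlinearity improves it by the factor $(2m+1)/(m+1)$.

For a plant of relative degree two under the hypotheses of Theorem 4, with truncated Gaussian noise, the optimal tracking radius has order $(h\ln\frac1h)^{3/4}$. It tends to zero although the noise amplitude and both actuator limits stay fixed.

## VI. Conclusions

For independent noise with a common symmetric log-concave density, the scalar condition (7) determines the best estimation accuracy up to a factor depending only on the order. A high-gain observer with one static nonlinearity attains this accuracy. Additional states, gain schedules and stored data can therefore improve it only by such a factor. Under an actuator margin and sufficiently fast sampling, the same condition determines the narrowest tracking funnel under amplitude and rate limits, up to a factor that also depends on the margin and the gain ratio.

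The constants have not been optimized, and no numerical study is reported. Correlated, asymmetric and heavy-tailed noise lie outside these results.
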